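\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pen}{\operatorname{pen}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Direct and inverse approximation theorems\\ for deep kernel learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the approximation power of concatenations of functions from reproducing kernel Hilbert spaces with a fixed analytic kernel, such as the Gaussian. Up to logarithmic factors and a polynomial change of the depth, networks of width $D$ whose layers have norm at most $R$ compute the same functions as circuits of look-up tables with $R^D$ entries. It follows that least-squares regression with the regularizer $\sum_l\|f_l\|^D$ needs no tuning to attain the minimax exponents for compositional, piecewise smooth, Besov and mixed smoothness classes and for data of low intrinsic dimension. The power $D$ cannot be lowered. With the usual sum of squared norms and $N$ samples, the exact worst-case rate on $C^t([0,1]^d)$ is $N^{-2t/(Dt+d)}$, up to logarithms, once the depth exceeds a constant, although two layers attain $N^{-2t/(2t+d)}$. For differentiable Mat\'ern kernels, the exponent tends to zero with the depth.
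\end{abstract}

\section{Introduction}

A kernel method works well if the unknown function is close to a ball of moderate radius in its reproducing kernel Hilbert space (RKHS). For a fixed Gaussian kernel this is a severe restriction. The ball of radius $R$ approximates a Sobolev class only at a logarithmic rate in $R$, see \cite{SZ}. A tuned bandwidth repairs this for isotropic smoothness \cite{ES}, but it does not exploit jumps along curves or a hidden compositional structure.

Deep kernel learning replaces the single function by a concatenation $f_1\circ\ldots\circ f_L$ and penalizes $\sum_l\Theta_l(\|f_l\|^2)$. Bohn, Griebel and Rieger \cite{BGR} proved a representer theorem for this problem with arbitrary strictly increasing $\Theta_l$. In their experiments the inner layer straightened kinks and jumps and corrected a poor bandwidth. They pointed out the lack of an approximation theory for such methods and left the roles of depth and dimension open.

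Optimal rates for structured functions have since been proved for neural networks whose size or sparsity is controlled, see e.g.~\cite{IF,NL,SH,Suzuki}, and for deep Gaussian processes with a prior on the architecture \cite{FS}. Less is known if only norms are controlled. There are results for superpositions of univariate functions from prescribed spaces \cite{CZM,HM}, for parallel networks with weight decay \cite{ZW} and for recursively defined kernels \cite{BKL}. Norm-constrained neural networks are treated in \cite{HFRP}, where rates for the Tikhonov-regularized problem are named as an open direction. We know of no result which identifies the functions that the networks of \cite{BGR} approximate at a given rate, or which says how the $\Theta_l$ should be chosen.

In this paper, we answer both questions for analytic kernels and every width $D\ge\max(d,2)$, where $d$ is the input dimension. The answer is that the $D$-th power of the layer norm measures memory. A direct theorem shows that every short computation with look-up tables of $M$ entries can be carried out by layers of norm about $M^{1/D}$. An inverse theorem shows that such layers can do nothing else. Hence the regularizer $\sum_l\|f_l\|^D$ competes with all such computations at once, among them adaptive spline and sparse grid expansions in unknown curvilinear coordinates. We also determine the exact loss caused by any smaller power. For squared norms there is no loss if $D=2$ or $L=2$, and a polynomial loss for all wider networks beyond a constant depth. All statistical results concern global minimizers. We make no claim about the cost of finding them.

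We proceed as follows. Section \ref{sec:setting} introduces the regression problem and the table circuits. Section \ref{sec:approx} contains the direct and the inverse theorem, examples, and the relation to neural networks. In Section \ref{sec:rates} we derive upper and lower bounds for regression. Section \ref{sec:conclusion} concludes, and Appendix A completes the proof of the direct theorem.

\section{Regression with compositions of reproducing kernel Hilbert spaces}
\label{sec:setting}

Throughout, $\Omega=[0,1)^d$ and $D\ge\max(d,2)$. We write $C^t$ for the H\"older space of order $t>0$. The positive constants $c,C$ may change from line to line. They depend on $d$, $D$, the kernels and, where these occur, the power $p$ and the smoothness class.

\subsection{Kernels and networks}

On $\R^n$, $n\in\{d,D\}$, we fix a kernel $K(z,z')=\int e^{i\omega\cdot(z-z')}\rho(\omega)\,\mathrm d\omega$ with an even density $\rho\ge0$. Except in Section \ref{sec:matern}, we assume that
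\begin{equation}\label{eq:kernel}
\rho(\omega)\le Ce^{-c|\omega|}\ \text{ for all }\omega,\qquad \rho(\omega)\ge c\ \text{ for }|\omega|\le\omega_0
\end{equation}
with some $\omega_0>0$. This holds for a Gaussian of any fixed bandwidth. The squared RKHS norm $\|f\|^2$ is a constant multiple of $\int|\hat f|^2/\rho$, see \cite[Chapter 10]{Wendland}. This formula and the Cauchy--Schwarz inequality give
\begin{align}
\|f\|&\le C\|f\|_{L_2}\quad\text{if }\hat f\text{ is supported in }\{|\omega|\le\omega_0\},\label{eq:band}\\
\|\partial^\nu f\|_\infty&\le C^{|\nu|+1}|\nu|!\,\|f\|\quad\text{for all multi-indices }\nu.\label{eq:analytic}
\end{align}
For vector-valued functions we add the squared norms of the components.

A \emph{network} of depth $L\ge2$ is a concatenation $F=f_1\circ\ldots\circ f_L$ of RKHS functions $f_L:\R^d\to\R^D$, $f_l:\R^D\to\R^D$ for $1<l<L$, and $f_1:\R^D\to\R$. We regard the layers as part of $F$ and put $R(F)=\max_l\|f_l\|$.

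\subsection{Least-squares regression}

Let $(x_i,y_i)$, $i=1,\ldots,N$, $N\ge3$, be independent copies of a pair $(x,y)\in\Omega\times[1,2]$. Bounded responses can always be rescaled to this interval. That it excludes zero matters only in Section \ref{sec:two}. Let $P$ be the law of $x$, let $\|\cdot\|_P$ be the norm of $L_2(P)$, and let $h(x)=\E[y\mid x]$. For $p,\lambda>0$ we consider
\begin{equation}\label{eq:problem}\tag{R}
\sum_{i=1}^N|F(x_i)-y_i|^2+\pen(F)\to\min,\qquad \pen(F)=\lambda\sum_{l=1}^L\|f_l\|^p .
\end{equation}
A minimizer $\hat F$ exists. Indeed, balls are weakly compact and equi-Lipschitz, so weak convergence of the layers implies pointwise convergence of the concatenation. By \cite[Theorem 1]{BGR} with $\Theta_l(s)=\lambda s^{p/2}$, each layer of $\hat F$ is a combination of $N$ kernel translates. The estimator is $\hat h=[\hat F]$, where $[\cdot]$ denotes clipping to $[1,2]$. Expectations refer to any measurable choice of $\hat F$.

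\subsection{Table circuits}

\begin{definition}
Let $b\ge2$, $k\ge2$, $q=kD$ and $T\ge q$ be integers. A \emph{table circuit} of base $b$ and size $T$ reads the first $T$ base-$b$ digits of each coordinate of $x\in\Omega$. It then evaluates at most $T$ gates. Each gate computes one digit as an arbitrary function of at most $q$ digits that were read or computed before. Finally, $T$ of the digits, say $o_1,\ldots,o_T$, define the value $\Psi(x)=1+\sum_jo_jb^{-j}$. Repetitions are allowed. We call $M=b^q$ the \emph{table size}.
\end{definition}

Thus $M$ measures storage and $T$ measures the work for one evaluation. The size can always be increased without changing $\Psi$. In order to allow arbitrary measures $P$, we use the error
$$
e_P(\Psi,h)^2=\int_\Omega\ \sup_{x'\in\Omega,\ |x'-x|_\infty\le b^{-T}}|\Psi(x')-h(x)|^2\,\mathrm dP(x).
$$

\section{Approximation with compositions of reproducing kernel Hilbert spaces}
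\label{sec:approx}

Let us first explain the exponent $D$. A layer of norm $R$ maps into a ball of radius $CR$, which contains about $R^D$ unit cells. The next layer can store one table entry in each cell. It can do so with a tiny amplitude, and thus with a small norm, because later layers can amplify the result. To use this capacity fully, the address has to fill all $D$ coordinates without gaps. The difficulty is that no coordinate is then left for the rest of the computation.

\subsection{A direct theorem}

\begin{theorem}\label{thm:direct}
Let $\Psi$ be a table circuit of base $b$, size $T$ and table size $M$. Let $P$ be a probability measure on $\Omega$, let $h:\Omega\to[1,2]$ be measurable, and let $L\ge CT^5$. Then there is a network $F$ of depth $L$ with
$$
R(F)\le M^{1/D}(L\log M)^C\qquad\text{and}\qquad\|F-h\|_P\le e_P(\Psi,h)+Cb^{-T/2}.
$$
\end{theorem}

We say that a smooth map $G:\R^D\to\R^D$ has \emph{resolution} $m$ if
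\begin{equation}\label{eq:resolution}
|\partial^\nu G|\le A(Am)^{|\nu|}(\nu!)^2\quad\text{on }[-2,3]^D\text{ for all }\nu,
\end{equation}
where $A$ is a sufficiently large constant depending only on $D$. For $m=1$ this is a Gevrey condition of order two, which admits cut-off functions. We fix such a function $\psi:\R\to[0,1]$ with support in $(0,1)$ and $\psi=1$ on $[\frac14,\frac34]$. We call $x\in\Omega$ \emph{regular} if the fractional part of each coordinate of $b^Tx$ lies in $[b^{-T},1-b^{-T}]$.

\begin{lemma}\label{lem:chain}
There are $n\le CT^5$ maps $G_1,\ldots,G_n$ of resolution $m=b^k=M^{1/D}$ with the following property. If $x$ is regular and the maps are applied in turn to $(x,\frac12,\ldots,\frac12)\in\R^D$, then all iterates lie in $[0,1]^D$, and the last one, $z$, satisfies $|1+z_1-\Psi(x)|\le b^{-T}$.
\end{lemma}

\begin{proof}
We treat the coordinates as stacks. A stack holds the digits $a_1,\ldots,a_r$ over the remainder $s\in(0,1)$ if it equals $\sum_ja_jb^{-j}+b^{-r}s$. Its top digit is $a_1$. Initially, the first $d$ stacks hold $T$ digits each. Whenever we remove a digit below, the stack holds at most $CT$ digits over a remainder in $[b^{-T},1-b^{-T}]$.

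\emph{Step 1: Moving a digit.} With $\varrho=(b-1)/(b+1)$, let
$$
\varphi(s)=s-\frac1\pi\arg\left(1-\varrho e^{2\pi is}\right)=s+\frac1\pi\sum_{r\ge1}\frac{\varrho^r}{r}\sin(2\pi rs).
$$
This is an increasing bijection of $\R$ which fixes the multiples of $\frac12$ and satisfies
$$
\varphi(s+1)=\varphi(s)+1,\qquad\tan\pi\varphi(s)=b\tan\pi s .
$$
Its inverse is given by the same series with $-\varrho$ in place of $\varrho$. Since $\sum_rr^{j-1}\varrho^r\le(j-1)!\,(1-\varrho)^{-j}$, the $j$-th derivatives of $\varphi$ and $\varphi^{-1}$ are bounded by $(Cb)^jj!$ for $j\ge1$.

To move the top digit $a$ of stack $i$ onto stack $j\neq i$, write $z_i=(a+s)/b$. Then $s$ has distance at least $b^{-CT}$ from $0$ and $1$. We apply $z_i\mapsto\varphi(bz_i)/b$ a number $r=CT$ of times. This keeps $a$ and multiplies $\tan\pi s$ by $b^r$, so that the iterate $\varphi^r(s)$ lies in $[\frac14,\frac34]$. Next, the map
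$$
(z_i,z_j)\mapsto\Big(\sum_{a'=0}^{b-1}\psi(bz_i-a')(bz_i-a'),\ \ \frac{z_j}{b}+\sum_{a'=0}^{b-1}\psi(bz_i-a')\frac{a'}{b}\Big)
$$
produces $(\varphi^r(s),(a+z_j)/b)$. Finally, $r$ applications of $\varphi^{-1}$ to stack $i$ restore $s$. Thus a move takes $CT$ maps of resolution $b^2\le m$.

\emph{Step 2: Applying a table.} We replace the top $q=kD$ digits of stack $1$ by $q$ digits which are arbitrary functions of them. To \emph{seal} a stack means to apply $z_i\mapsto\frac14+\frac12z_i$ and to regard the result as a new remainder. We seal the stacks $2,\ldots,D$ and move $k$ digits from stack $1$ onto each of them. Then we move $k$ further digits onto stack $2$, seal stack $1$, and move these digits back. Now
$$
z=(a+s)/m\quad\text{with }s\in[\tfrac14,\tfrac34]^D,
$$
where the address $a\in\{0,\ldots,m-1\}^D$ encodes the $q$ digits and $s$ contains all other data. For an arbitrary map $\sigma$ of the set of addresses into itself, consider
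$$
z\mapsto z+\sum_{a'}\frac{\sigma(a')-a'}{m}\prod_{i=1}^D\psi(mz_i-a'_i).
$$
This map replaces $a$ by $\sigma(a)$ and keeps $s$. It has resolution $m$, because the summands have disjoint supports. Afterwards we reverse the moves and unseal the stacks. The whole step takes $CT$ moves and $C$ further maps.

\emph{Step 3: Running the circuit.} We move all input digits onto stack $1$ and add $CT$ zeros by $z_1\mapsto z_1/b$. This gives a list of at most $CT$ digits. We can apply an arbitrary function to any $q$ consecutive entries of the list. To this end, we move the digits above them onto stack $2$, use Step 2, and move those digits back. One such operation takes $CT^2$ maps.

In particular, we can exchange neighbouring digits and copy a digit to its neighbour. Hence $CT$ operations copy any digit to any position. For each gate, we copy its arguments to the top $q$ positions, which we reserve for this purpose, apply its table, and copy the result to an unused position. At the end we copy $o_1,\ldots,o_T$ to $T$ unused positions and bring these to the top. Altogether we need $CT^3$ operations.
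\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
For $\theta\in(0,1)$ let $x^\theta=(1-b^{-T})x+b^{-T}(\theta,\ldots,\theta)\in\Omega$. If $\theta$ is uniformly distributed, then so is the fractional part of each coordinate of $b^Tx^\theta$. By Fubini's theorem we can fix $\theta$ with
\begin{equation}\label{eq:shift}
P(x^\theta\text{ is not regular})\le2d\,b^{-T}.
\end{equation}
In Appendix A we replace each map of Lemma \ref{lem:chain} by $D+2$ layers. This gives a network with the stated norms such that $|F|\le5$ on $\Omega$ and $|F(x)-\Psi(x^\theta)|\le2b^{-T}$ whenever $x^\theta$ is regular. Since $|x^\theta-x|_\infty\le b^{-T}$, the error bound follows from \eqref{eq:shift}.
\end{proof}

\subsection{An inverse theorem}

\begin{theorem}\label{thm:inverse}
Let $R\ge2$ and $0<\varepsilon\le\frac12$. For every network $F$ of depth $L$ with $R(F)\le R$ there is a table circuit $\Psi$ of base $2$ with
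$$
M\le CR^D,\qquad T\le\big(L\log(R/\varepsilon)\big)^C,\qquad\sup_\Omega\big|[F]-\Psi\big|\le\varepsilon .
$$
\end{theorem}

\begin{proof}
By \eqref{eq:analytic}, each layer is bounded by $CR$ and has Lipschitz constant at most $CR$. We partition $\Omega$, and a box $[-CR,CR]^D$ containing the $1$-neighbourhood of all ranges, into dyadic cubes of a small constant side length. By \eqref{eq:analytic}, this length can be chosen such that on each cube the Taylor polynomial of degree $n$ has error at most $CR2^{-n}$. After the cube is rescaled to unit size, the coefficients are bounded by $CR$.

Let $n=\lceil CL\log(R/\varepsilon)\rceil$. We compute with fixed-point numbers of $Cn$ bits. At most $D\log_2R+C$ leading bits of the current point determine its cube. Hence each bit of each rounded Taylor coefficient is a single gate with table size $CR^D$. Binary arithmetic then evaluates the polynomial with $n^C$ gates and a total error of at most $CR2^{-n}$. Doing this for all layers, we accumulate an error of at most $L(CR)^L2^{-n}\le\varepsilon/2$. In particular, the computed points stay in the box. Clipping and rounding finish the computation.
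\end{proof}

Note that a circuit of base $2$ is described by $TM+CT^3$ bits. Thus $[F]$ is determined up to $\varepsilon$ by
\begin{equation}\label{eq:bits}
R^D\big(L\log(R/\varepsilon)\big)^C\ \text{ bits.}
\end{equation}

The two theorems determine the approximation order of each individual function. Let $\alpha_{\rm net}(h)$ be the supremum of all $\alpha\geq0$ such that, as $R\to\infty$, networks with $R(F)\le R$ and depth $R^{o(1)}$ approximate $h$ in $L_2(\Omega)$ with error $O(R^{-\alpha})$. Define $\alpha_{\rm tab}(h)$ in the same way for circuits with table size at most $M$, size $M^{o(1)}$ and error $O(M^{-\alpha})$.

\begin{corollary}\label{cor:exponent}
For every measurable $h:\Omega\to[1,2]$ we have $\alpha_{\rm net}(h)=D\,\alpha_{\rm tab}(h)$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:inverse} with $\varepsilon=R^{-\alpha}/2$ gives ``$\le$'', since clipping does not increase the error. Conversely, let $P$ be the Lebesgue measure. A circuit of size $T$ is constant on the cubes of a grid of mesh size $b^{-T}$. If we regard it as a circuit of size $T'=T+\lceil C\log M\rceil$, then $e_P(\Psi,h)\le\|\Psi-h\|_P+Cb^{(T-T')/2}$. Now Theorem \ref{thm:direct} gives ``$\ge$''.
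\end{proof}

\subsection{Examples}

\begin{lemma}\label{lem:examples}
Let $h:\Omega\to[1,2]$ and $\alpha$ be as in one of the following cases. The measure $P$ is arbitrary unless stated otherwise.
\begin{itemize}
\item[(a)] $h=h_1\circ\ldots\circ h_J$, where each component of $h_j$ is a $C^{t_j}$ function of $r_j$ of its variables, and $\alpha=\min_j\frac{t_j}{r_j}\prod_{i<j}\min(t_i,1)$. In particular, $\alpha=t/d$ for $h\in C^t$.
\item[(b)] $h$ agrees with a $C^t$ function on each side of the graph of a $C^\beta$ function of $d-1\ge1$ variables, $P$ has a bounded density, and $\alpha=\min\big(\frac td,\frac{\beta}{2(d-1)}\big)$.
\item[(c)] $h\in C^t$, the support of $P$ is covered by $C\delta^{-r}$ cubes of side length $\delta$ for all $\delta\le1$, and $\alpha=t/r$.
\item[(d)] $h=\Phi\circ g$, where $g$ is a $C^\infty$ map of $\overline\Omega$ into the interior of a cube in $\R^r$ and $\Phi$ lies in a Besov space with integrability $\tau$ on this cube. Either $\Phi$ has dominating mixed smoothness $t>1/\tau$ and $\alpha=t$, or it has isotropic smoothness $t>r/\tau$ and $\alpha=t/r$.
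\end{itemize}
Then, for all $M\ge C$, there is a circuit with table size at most $M$ and $e_P(\Psi,h)+b^{-T/2}\le M^{-\alpha}(\log M)^C$. Its size is at most $C$ in (a) and (b), and at most $(\log M)^C$ in (c) and (d).
\end{lemma}

\begin{proof}
(a) Let $q$ be a common multiple of $2D$ and all $r_j$, and let $b=\lfloor M^{1/q}\rfloor$. Numbers with boundedly many digits reach any fixed power of $1/M$ as accuracy. They are added, multiplied and compared by boundedly many gates. For a $C^t$ function of $r$ variables, we tabulate the Taylor coefficients on $b^q$ congruent cubes which cover the relevant bounded domain. This gives the uniform error $CM^{-t/r}$. Each outer function $h_i$ turns an error $\delta$ into at most $C\delta^{\min(t_i,1)}$.

(b) We compute the three functions as in (a) and make one comparison. It is correct outside a neighbourhood of the graph of measure $CM^{-\beta/(d-1)}$.

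(c) Let $b=2$. A sorted list with $cM$ entries of $(\log M)^C$ bits can be searched by bisection with $(\log M)^C$ gates. We list the dyadic cubes of side length $\delta\asymp M^{-1/r}$ within distance $\delta$ of the support, together with their Taylor coefficients.

(d) We may take the unit cube. By \cite{Dung} in the mixed case and \cite{DP} in the isotropic case, there is an expansion $\Phi(z)=\sum_{j,\nu}c_{j,\nu}\prod_iB(2^{j_i}z_i-\nu_i)$ with a cardinal B-spline $B$ of sufficiently high order and
$$
\|(c_{j,\nu})_\nu\|_{\ell_\tau}\le C\,2^{-(\alpha-1/\tau)|j|_1}\quad\text{for each level }j\in\mathbb N_0^r .
$$
In the isotropic case only levels with $j_1=\ldots=j_r$ occur. The levels with $|j|_1>C\log M$ contribute at most $M^{-\alpha}$. In each other level we keep the $cM$ largest coefficients. A coefficient is discarded only if $2^{|j|_1}\ge cM$, and then it is at most $CM^{-1/\tau}M^{-(\alpha-1/\tau)}$. Hence the uniform error is at most $CM^{-\alpha}(\log M)^r$. At a given point, boundedly many B-splines per level are nonzero, and we find their coefficients by bisection. Finally, $\Phi$ is H\"older continuous, and $g$ can be computed to any power of $1/M$ from tabulated Taylor coefficients.
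\end{proof}

For example, networks of a constant depth approximate a ball of $C^t$ functions with values in $[1,2]$ at the rate $R^{-Dt/d}$, up to logarithms. This order is exact by \eqref{eq:bits}, since such a ball needs $c\varepsilon^{-d/t}$ bits for the accuracy $\varepsilon$ in $L_2(\Omega)$. Case (d) contains the motivating example of \cite{BGR}, a function which has mixed smoothness only after a rotation.

\subsection{Relation to neural networks and deep learning}

For neural networks, approximation is usually measured by the number of weights. In that setting, many classes are approximated at the rate given by their entropy \cite{EPGB}, and the approximation spaces are related to Besov spaces by embeddings \cite{GKNV}. Our layers range over infinite-dimensional spaces, so there are no weights to count. Corollary \ref{cor:exponent} identifies what their norms measure, and the answer is the same for all kernels with \eqref{eq:kernel}.

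Several of our tools are classical. Real numbers serve as stacks in the simulations of Turing machines by planar maps in \cite{KCG,Moore}. Digit extraction is used for neural networks in \cite{BMM,Yarotsky}. Local Taylor polynomials are the standard way to bound the entropy of a Gaussian RKHS, see e.g.~\cite{VZ}. The Turing machine simulations usually separate the digits by a Cantor code, which would waste a power of $M$ here. Steps 1 and 2 of Lemma \ref{lem:chain} avoid this loss without an extra coordinate, and this is why the exponents in the two theorems agree.

\section{The effects of depth and regularization}
\label{sec:rates}

\subsection{An oracle inequality}

Let $\Gamma=(L\log N)^{C_0}\ge4$, where $C_0$ is sufficiently large and depends only on $d$, $D$ and the kernels. Put
$$
Z(u)=\sum_{i=1}^N\big(|u(x_i)-y_i|^2-|h(x_i)-y_i|^2\big),\qquad
\kappa(F)=\begin{cases}\|f_1\|^2&\text{if }L=2,\\ R(F)^D&\text{if }L>2.\end{cases}
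$$
The second half of the next proof is Barron's argument for complexity regularization \cite{Barron}.

\begin{lemma}\label{lem:deviation}
There is a random variable $W$ with $\E e^{W/8}\le1$ such that all networks with $R(F)\le4N$ satisfy
$$
\tfrac N2\|[F]-h\|_P^2\le Z([F])+\Gamma\,(1+\kappa(F))+W .
$$
\end{lemma}

\begin{proof}
We claim that $[F]$ is uniformly within $1/N$ of a function $u:\Omega\to[1,2]$ which is described by $\ell(u)\le(1+\kappa(F))(L\log N)^C$ bits. For $L>2$ this is \eqref{eq:bits}.

For $L=2$ we use the cubes $Q$ from the proof of Theorem \ref{thm:inverse}. The inner layer needs only the boundedly many cubes in $\Omega$. For the outer layer, we have $[f_1]=1$ on every cube on which $|f_1|<1$. By the Sobolev embedding on each cube and by \eqref{eq:kernel}, the number of the other cubes is at most
$$
\sum_Q\sup_Q|f_1|^2\le C\|f_1\|_{H^D(\R^D)}^2\le C\|f_1\|^2 .
$$
We record the positions and the rounded Taylor coefficients of those which lie in $[-CN,CN]^D$. This proves the claim.

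Now fix $u$, and let $\xi$ be one summand of $Z(u)$. Then $|\xi|\le1$, $\E\xi=\|u-h\|_P^2$ and $\E\xi^2\le4\E\xi$. From $e^{-s}\le1-s+s^2$ for $|s|\le1$ we obtain $\E e^{-\xi/8}\le e^{-\E\xi/16}$. Therefore
$$
W=\sup_u\Big(\tfrac N2\|u-h\|_P^2-Z(u)-16\,\ell(u)\Big)
$$
satisfies $\E e^{W/8}\le\sum_{\ell\ge1}2^\ell e^{-2\ell}\le1$. Replacing $u$ by $[F]$ changes the first two terms by at most $3$ in total.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $0<p\le D$ and $\lambda=\Gamma N^{1-p/D}$. Then, for every table circuit $\Psi$ with $CT^5\le L$,
$$
\E\|\hat h-h\|_P^2\le C\big(e_P(\Psi,h)^2+b^{-T}\big)+(L\log N)^C\Big(\frac MN\Big)^{p/D}.
$$
In particular, in all cases of Lemma \ref{lem:examples},
\begin{equation}\label{eq:rate}
\E\|\hat h-h\|_P^2\le(L\log N)^C\,N^{-\frac{2\alpha}{2\alpha D/p+1}},
\end{equation}
provided that $L\ge C$ in (a) and (b), and $L\ge(\log N)^C$ in (c) and (d).
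\end{theorem}

\begin{proof}
Comparison with the zero network gives $\pen(\hat F)\le4N$, so that $R(\hat F)\le N^{1/D}$. It follows that $\Gamma\kappa(\hat F)\le\lambda R(\hat F)^p\le\pen(\hat F)$. For every fixed network $F$ we have
$$
Z(\hat h)+\pen(\hat F)\le Z(\hat F)+\pen(\hat F)\le Z(F)+\pen(F).
$$
Moreover, $\E Z(F)=N\|F-h\|_P^2$, and $\E W\le0$ by Jensen's inequality. Hence Lemma \ref{lem:deviation} yields
\begin{equation}\label{eq:basic}
\E\|\hat h-h\|_P^2\le2\|F-h\|_P^2+\frac2N\big(\pen(F)+\Gamma\big).
\end{equation}
The first claim is trivial if $M>N$. Otherwise we insert the network of Theorem \ref{thm:direct}. For \eqref{eq:rate} we take $M\asymp N^{1/(2\alpha D/p+1)}$.
\end{proof}

For $p=D$, the parameter $\lambda=\Gamma$ depends only on $N$ and the architecture, and the rate is $N^{-2\alpha/(2\alpha+1)}$. These are the known minimax exponents for the respective models, see \cite{IF,NL,SH,Stone,Suzuki}. In particular, mixed smoothness $t$ in unknown smooth coordinates gives $N^{-2t/(2t+1)}$ in every dimension. With $L=\lceil\exp((\log\log N)^2)\rceil$, one and the same estimator attains all these rates, for all values of the parameters, up to a factor $N^{o(1)}$.

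\subsection{Two-layer least-squares regression}
\label{sec:two}

For $L=2$, squared norms suffice at every width. The next theorem confirms the observation in \cite{BGR} that the inner layer tunes the bandwidth of the outer one.

\begin{theorem}\label{thm:two}
Let $L=2$, and use $\pen(F)=\Gamma\|f_1\|^2+\mu\|f_2\|^2$ in \eqref{eq:problem}. Let $h=\Phi\circ g$, where $\Phi\in C^t(\R^r)$, $r\le D$, and the $r$ components of $g$ lie in the inner RKHS. If $\mu=1/N$, or if $\mu=\Gamma$ and $r\ge2$, then
$$
\E\|\hat h-h\|_P^2\le C\,\Gamma\,N^{-2t/(2t+r)},
$$
where $C$ also depends on the norms of $\Phi$ and $g$.
\end{theorem}

\begin{proof}
From $\pen(\hat F)\le4N$ we get $R(\hat F)\le2N$. Since $\Gamma\kappa(\hat F)\le\pen(\hat F)$, inequality \eqref{eq:basic} holds again. As $g$ is bounded, we may assume that $\Phi$ has compact support. Let $S=N^{1/(2t+r)}$. A smooth frequency cut-off gives a function $\Phi_S$ with spectrum in $\{|\omega|\le S\omega_0/2\}$, $\|\Phi_S\|_{L_2}\le C$ and $\|\Phi-\Phi_S\|_\infty\le CS^{-t}$. Fix $\zeta\in L_2(\R^{D-r})$ with spectrum in $\{|\omega|\le\omega_0/2\}$ and $\zeta(0)=1$, and put
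$$
f_1(z,z')=\Phi_S(z/S)\,\zeta(z'),\qquad f_2=(Sg,0).
$$
Then $\|f_1\|^2\le CS^r$ by \eqref{eq:band}, and $\mu\|f_2\|^2\le C\Gamma S^r$. We insert $F=\Phi_S\circ g$ into \eqref{eq:basic}.
\end{proof}

The inner RKHS contains a diffeomorphism of a neighbourhood of $\overline\Omega$, see Appendix A. Hence the theorem covers all $h\in C^t$ with $r=d$. Joint minimization over a Gaussian bandwidth was studied before in \cite{YZ}, with slower rates. The additional point here is that a function which stays away from zero pays in norm for every cell that it covers.

\subsection{Lower bounds for deeper networks}

We now show that \eqref{eq:rate} is exact for $C^t$, even if $\lambda$ is chosen with knowledge of the data and of $h$.

\begin{theorem}\label{thm:lower}
Let $0<p<D$ and $t,A_0>0$. Let $N$ be sufficiently large and $C\le L\le(\log N)^{A_0}$. There is a distribution of $(x,y)$ with $\|h-\frac32\|_{C^t}\le1$ such that, with probability at least $\frac12$, all minimizers of \eqref{eq:problem} for all $\lambda>0$ satisfy
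$$
\|\hat h-h\|_P^2\ge N^{-\frac{2t}{2tD/p+d}}(\log N)^{-C'},
$$
where $C'$ also depends on $A_0$.
\end{theorem}

We first describe the distribution. Let $b=\lceil N^{1/(2dD)}\rceil$, $q=2dD$ and $M=b^q\in[N,CN]$. Divide $\Omega$ into $M$ congruent cubes, and let $P$ be uniform on their midpoints. Let $y=h(x)\pm\frac14$ with a uniform random sign, where $|h-\frac32|\le\frac14$. Denote by $N_v$ the number of samples at the midpoint $v$, and by $\bar y(v)$ their mean response, with $\bar y(v)=\frac32$ if $N_v=0$.

By the bounded differences inequality and Markov's inequality, with probability at least $0.8$ we have $N_v=1$ for at least $cN$ midpoints and $\sum_vN_v^2\le CN$. We work on this event and note three facts.
\begin{itemize}
\item[(F1)] For every function $u$ we have $\sum_i|u(x_i)|\le CN\|u\|_P$, by the Cauchy--Schwarz inequality.
\item[(F2)] If some network is within $1/N$ of $\bar y$ at all midpoints and has penalty $o(N)$, then $\|\hat h-h\|_P\ge c$. Indeed, the data term in \eqref{eq:problem} is $\sum_vN_v|F(v)-\bar y(v)|^2$ plus a constant. Hence $\sum_vN_v|\hat h(v)-\bar y(v)|^2=o(N)$, whereas $|\bar y(v)-h(v)|=\frac14$ if $N_v=1$.
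\item[(F3)] There is a circuit with table size $M$, size $T=4q$ and $e_P(\Psi,\bar y)\le b^{-T}=M^{-4}$. Each gate reads the $q$ digits which determine the cube and returns one digit of $\bar y-1$.
\end{itemize}
We also use the constant network $F_0=\frac32$, whose inner layers vanish and whose outer layer is $f_*=\frac32K(0,\cdot)/K(0,0)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\lambda_*=N^{1-p/D}(\log N)^{-C_1}$. By (F3) and Theorem \ref{thm:direct}, some network with $R(F)\le N^{1/D}(\log N)^C$ is within $CM^{-3/2}\le1/N$ of $\bar y$ at all midpoints. If $C_1$ is large, (F2) therefore settles all $\lambda\le\lambda_*$, for any $h$.

Next we choose $h$. With large constants $C_2$ and then $C_3$, let
$$
S=\Big\lceil\big(N(\log N)^{C_3}\big)^{\frac1{2tD/p+d}}\Big\rceil,\qquad\eta=cS^{-t},\qquad R_*^p=C_2\big(1+N\eta^2/\lambda_*\big).
$$
Consider $\frac32$ plus sums of bumps of height $\eta$ on the $S^d$ cubes of side length $1/S$. Since $S^d=o(M)$, the Varshamov--Gilbert bound gives $\exp(cS^d)$ such functions in the required H\"older ball with mutual distances of at least $4c_0\eta$ in $L_2(P)$. By \eqref{eq:bits}, the clipped networks with $R(F)\le R_*$ are covered by balls of radius $1/N$ whose number has logarithm at most
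$$
(\log N)^CR_*^D\le(\log N)^C\big(1+NS^{-2tD/p}\big).
$$
The exponent $C$ does not depend on $C_3$. For large $C_3$ the bound is therefore $o(S^d)$. Hence one of our functions, which we take as $h$, has distance greater than $c_0\eta$ from all these clipped networks.

With probability at least $0.8$ we have $W\le C$ and $Z(F_0)\le CN\eta^2$. This follows from the inequalities of Markov and Chebyshev, since $N\eta^2\ge1$. Suppose that, on this event, $\lambda>\lambda_*$ and $\|\hat h-h\|_P\le c_0\eta$. Put $R=R(\hat F)$. Comparison with $F_0$ gives
\begin{equation}\label{eq:compare}
Z(\hat h)+\lambda R^p\le CN\eta^2+C\lambda .
\end{equation}
By (F1) we have $|Z(\hat h)|\le CN\eta$. Thus $R^p\le C+CN\eta/\lambda_*\le N^{p/D-\delta}$ for some $\delta>0$. Since $p<D$, this implies $\Gamma R^{D-p}\le\lambda_*/2$ for large $N$. Now Lemma \ref{lem:deviation} gives the better estimate
$$
Z(\hat h)\ge-\Gamma(1+R^D)-C\ge-\tfrac12\lambda R^p-\lambda .
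$$
Inserting it into \eqref{eq:compare}, we find $R\le R_*$ if $C_2$ is large. This contradicts the choice of $h$. Hence $\|\hat h-h\|_P>c_0\eta$, which is the claim.
\end{proof}

For $p=2$ and $D>2$ the exact rate is thus $N^{-2t/(Dt+d)}$, up to logarithms. It never reaches $N^{-2/D}$, however smooth $h$ is. In view of Theorem \ref{thm:two}, adding layers makes this estimator worse by a power of $N$.

\subsection{Kernels of finite smoothness}
\label{sec:matern}

Finally, we replace \eqref{eq:kernel} by
\begin{equation}\label{eq:matern}
\rho(\omega)\ge c(1+|\omega|)^{-s}\ \text{ for some }s>0,\qquad\int(1+|\omega|^2)\rho(\omega)\,\mathrm d\omega<\infty .
\end{equation}
This holds for all twice differentiable Mat\'ern kernels and their tensor products. Now no fixed power $p$ is adequate for large depth, even for affine functions.

\begin{theorem}\label{thm:matern}
Assume \eqref{eq:matern}. There is a constant $C_4$, which depends only on $d$, $D$ and $s$, with the following property. Let $p>0$ and $L>\max(C_4,2p+1)$ be fixed, and let $N$ be sufficiently large. Then there is a distribution of $(x,y)$ with affine $h$ such that, with probability at least $\frac12$, all minimizers of \eqref{eq:problem} for all $\lambda>0$ satisfy $\|\hat h-h\|_P^2\ge N^{-C_4p/L}$.
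\end{theorem}

\begin{proof}
We use the same design and noise as above. By (F3) and Lemma \ref{lem:chain}, the function $\bar y$ is computed by $n\le C$ maps of resolution $m=M^{1/D}$. By \eqref{eq:shift}, the point $v^\theta$ is regular for every midpoint $v$.

Let $\chi$ and $\iota$ be as in Appendix A. By \eqref{eq:decay} and \eqref{eq:matern}, each of the maps $G$ satisfies $\|\chi G\|\le CQ$ with $Q=m^{s+D}$. We realize $G$ by the layer $\chi G/Q$ followed by $j$ layers $Q^{1/j}\iota$, where $j=\lfloor(L-2)/n\rfloor-1$. The initial and the final affine map are cut off smoothly, and the remaining layers are $\iota$. The resulting network is within $1/N$ of $\bar y$ at all midpoints, and $R(F)\le CN^{C_5/L}$ with $C_5=C_5(d,D,s)$. Put $\gamma=N^{-2C_5p/L}$. Then (F2) settles all $\lambda\le\gamma N$.

Let $\eta=\gamma^2$, and let $h$ be $\frac32$ plus $\eta$ times the first coordinate. Suppose that $\lambda>\gamma N$ and $\|\hat h-h\|_P\le\eta/10$. By (F1), the data term of $F_0$ exceeds that of $\hat F$ by at most $CN\eta$. Hence the layers of $\hat F$ satisfy
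$$
\sum_l\|f_l\|^p\le\|f_*\|^p+C\gamma .
$$
At some midpoint we have $\hat F\ge\frac32-\eta$, so that $\|f_1\|\ge(\frac32-\eta)K(0,0)^{-1/2}\ge(1-\eta)\|f_*\|$. It follows that $\|f_1\|\le C$ and $\|f_l\|^p\le C\gamma$ for all $l\ge2$. By \eqref{eq:matern}, each layer has Lipschitz constant at most $C\|f_l\|$. Therefore $\hat h$ varies by at most $C^L\gamma^{(L-1)/p}=o(\eta)$ on $\Omega$. But $h$ has distance at least $\eta/4$ from all constants in $L_2(P)$, which is a contradiction. Thus $\|\hat h-h\|_P^2>\gamma^4/100$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved a direct and an inverse theorem for deep kernel networks with analytic kernels. They show that the approximation order of any function, measured by the layer norms, is $D$ times its order of approximation by table circuits. This singles out $\sum_l\|f_l\|^D$ among the regularizers admitted by the representer theorem. It adapts to every structure that such circuits can exploit. Squared norms are optimal for two layers or for width two, but lose a power of $N$ in wider networks beyond a constant depth. For kernels of finite smoothness, the guaranteed exponent tends to zero with the depth.

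Several questions remain. We have not optimized the logarithmic factors or the constants in the depth requirements. Our lower bounds sample from a grid with about $N$ points, and we do not know whether they persist for the uniform distribution on $\Omega$. Finally, it is open which of these rates are reached by local optimization methods.

\appendix
\section*{Appendix A: Remainder of the proof of Theorem \ref{thm:direct}}

Fix a Gevrey function $\chi:\R^D\to[0,1]$ of order two with support in $[-2,3]^D$ and $\chi=1$ on $[-1,2]^D$. Let $G$ have resolution $m$. By the Leibniz rule, $\chi G$ satisfies \eqref{eq:resolution} with a larger constant. Integrating by parts $j$ times gives $|\widehat{\chi G}(\omega)|\le C(Cm/|\omega|)^j(j!)^2$ for all $j\geq0$. With $j=\lfloor c\sqrt{|\omega|/m}\rfloor$ we obtain
\begin{equation}\label{eq:decay}
|\widehat{\chi G}(\omega)|\le C\exp\big(-c\sqrt{|\omega|/m}\big).
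\end{equation}
Let $\mathcal B$ be the set of scalar- or vector-valued maps $U$ on $\R^D$ with $|\hat U(\omega)|\le Ce^{-c\sqrt{|\omega|}}$, for suitable fixed constants. By \eqref{eq:decay}, it contains
$$
\iota(z)=\chi(z)z\qquad\text{and}\qquad G^\flat(z)=m^{-D}(\chi G)(z/m).
$$
If $z$ and $G(z)$ lie in $[0,1]^D$, then
\begin{equation}\label{eq:factor}
G(z)=\underbrace{(m\iota)\circ\ldots\circ(m\iota)}_{D\text{ times}}\circ\,G^\flat\circ(m\iota)(z).
\end{equation}

Next we treat the input. Let $g_0(x)=\zeta(\delta x)\,x$, where $\zeta$ is a real Schwartz function on $\R^d$ with compact spectrum and $\zeta(0)=1$. For a small constant $\delta$, the map $g_0$ lies in the RKHS by \eqref{eq:band}, and it is close to the identity in $C^1([-4,5]^d)$. Hence $g_0(\Omega)\subset[-1,2]^d$, and $g_0$ has an analytic inverse on a neighbourhood of $[-2,3]^d$. Therefore $\mathcal B$ contains
$$
U_{\rm in}(z)=\chi(z)\Big(\big(g_0^{-1}(z_1,\ldots,z_d)\big)^\theta,\tfrac12,\ldots,\tfrac12\Big)\qquad\text{and}\qquad U_{\rm out}(z)=\chi(z)(1+z_1).
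$$

We now apply $(g_0,0)$ and $U_{\rm in}$, then the maps of Lemma \ref{lem:chain} in the form \eqref{eq:factor}, then as many copies of $\iota$ as are needed to reach depth $L$, and finally $U_{\rm out}$. This gives a function
$$
F^\circ=U_1\circ\ldots\circ U_{L-1}\circ(g_0,0)\quad\text{with }U_l\in m\mathcal B .
$$
It satisfies $|F^\circ|\le4$, and $|F^\circ(x)-\Psi(x^\theta)|\le b^{-T}$ whenever $x^\theta$ is regular.

Let $\tilde U_l$ arise from $U_l$ by restricting its Fourier transform to $\{|\omega|\le\omega_0\Lambda\}$. Then $\|U_l-\tilde U_l\|_\infty\le Cme^{-c\sqrt\Lambda}$, and $U_l$ has Lipschitz constant at most $Cm$ on $\R^D$. Define
$$
f_L=\Lambda\,(g_0,0),\qquad f_l(z)=\Lambda\tilde U_l(z/\Lambda)\ \text{ for }1<l<L,\qquad f_1(z)=\tilde U_1(z/\Lambda).
$$
Then $F=f_1\circ\ldots\circ f_L=\tilde U_1\circ\ldots\circ\tilde U_{L-1}\circ(g_0,0)$. Exchanging one layer at a time, we find
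$$
\|F-F^\circ\|_\infty\le L(Cm)^Le^{-c\sqrt\Lambda}\le m^{-L}\le b^{-T}\quad\text{for }\Lambda=C(L\log m)^2 .
$$
For $l<L$ the spectrum of $f_l$ lies in $\{|\omega|\le\omega_0\}$. Thus \eqref{eq:band} gives $\|f_l\|\le C\|f_l\|_{L_2}\le Cm\Lambda^{1+D/2}$. Moreover, $\|f_L\|\le C\Lambda$. Since $m=M^{1/D}$, the proof is complete. \qed

\end{document}
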